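# The Existence of No-Regret Expectations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edhan (2019) proposes that agents form expectations by keeping their counterfactual dynamic regret sublinear, and asserts that they can always do so. The assertion fails, and I ask whether the economies in which it holds can be recognised. I consider economies with finitely many choices and observables, and a fixed compact semialgebraic set of i.i.d. models. The existence of a no-regret rule is decidable if and only if the convex hull of the models is a polytope. Otherwise any Turing machine can be turned into an economy in which logarithmic regret is attainable if the machine runs forever, while every sequence of beliefs has linear regret, whatever the data, if it halts. This happens already when the agent watches two tosses of a coin of unknown bias in each period. When the hull is not a polytope, moreover, no deterministic algorithm attains sublinear regret in all the economies where it is attainable.

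## 1 Introduction

A theory of expectations needs an existence theorem. In Edhan's theory [7], an agent asks in each period how much higher her value would be if she trusted a single model for one period and re-optimised. She is required to update her beliefs so that the sum of these gains is sublinear for every model. Edhan's Theorem 1 asserts that this is possible under mild regularity conditions, and he proposes one algorithm for all economies.

That theorem is false as stated (see Remark 1). The natural repair is to find the conditions under which it holds, and an algorithm that works under them. I show that no complete and checkable repair exists, even with finitely many choices, finitely many observables and i.i.d. models. For a fixed compact semialgebraic set of such models, there are three results:

1. The existence of a no-regret rule is decidable exactly when the convex hull of the models is a polytope.
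2. For any other hull, it is undecidable even to separate economies with logarithmic regret from economies in which regret is linear along every play.
3. For any other hull, every deterministic learning algorithm has linear regret in some economy where logarithmic regret is attainable.

The constructed economies are artificial. They contain an irreversible decision, and they use the agent's freedom, granted in [7], to select among optimal choices. They limit what a general theorem can say, and do not concern special classes such as the permanent income model.

The closest positive results come from approachability (Blackwell [2]) in games with a state, studied by Shimkin and Shwartz [15], Milman [12], and Kalathil, Borkar and Jain [9]. My decidability argument adapts their half-space criterion and the familiar device of playing in blocks. With finitely many actions and objectives on a finite graph, the analogous problem is coNP-complete (Velner et al. [18]). Long-run control problems are known to become undecidable with hidden states (Madani, Hanks and Condon [11]) or Boolean combinations of objectives (Velner [17]). Here nothing is hidden, the objective is convex, and no adversary is needed.

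Learnability is also known to be undecidable in other senses. Ben-David et al. [1] obtain independence from set theory through the cardinality of the continuum. Caro [4] treats hypothesis classes described by arbitrary programs, and Spear [16] studies computability limits on learning rational expectations. In my setting the model class is fixed and may be the binomial family, and the input is a finite table of choices and payoffs.

## 2 Framework

### 2.1 The Agent and Her Models

Fix a finite set $Y$ of observables and a discount factor $\beta\in(0,1)$. A model $\theta\in\Delta(Y)$ says that observables are i.i.d. with law $\theta$. The agent entertains a set $\Theta\subseteq\Delta(Y)$ of models, with convex hull $K$.

A *finite economy* consists of a finite set $X$ of choices, an initial choice $x_0$, nonempty feasible sets $\Gamma(x_-,y)\subseteq X$, and payoffs $u(x_-,x,y)$. The previous choice $x_-$ serves as the state.

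A belief over $\Theta$ enters the Bellman equation of [7] only through its mean $q\in K$, which I call the *forecast*. The value $V$ and the counterfactual values $U_\theta$ satisfy

$$U_\theta(x_-,x,y,q)=u(x_-,x,y)+\beta\sum_{y_+}\theta(y_+)V(x,y_+,q),$$

$$V(x_-,y,q)=\max_{x\in\Gamma(x_-,y)}U_q(x_-,x,y,q).\tag{1}$$

A choice attaining this maximum is *optimal*.

### 2.2 Regret

In period $t$ the agent picks $q_t$, sees $y_t$, and makes an optimal choice $x_t$. A *rule* specifies these decisions as functions of what she has seen. The counterfactual dynamic regret is

$$R^t=\max_{\theta\in\Theta}\sum_{\tau=1}^t r(\theta;x_{\tau-1},y_\tau,q_\tau),\qquad r(\theta;x_-,y,q)=\max_{x\in\Gamma(x_-,y)}U_\theta(x_-,x,y,q)-V(x_-,y,q).\tag{2}$$

Since $r$ is convex in $\theta$, the first maximum may equally be taken over $K$. A rule is *no-regret* if

$$\limsup_{t\to\infty}\ \frac1t\max_{y_1,\dots,y_t}R^t\le 0 .$$

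An economy is *learnable* if it has such a rule.

### 2.3 Technical Assumptions

The discount factor is rational. The set $\Theta$ is nonempty, compact and semialgebraic, that is, given by a finite Boolean combination of polynomial inequalities. Polynomial coefficients and payoffs are real algebraic numbers. By Tarski's theorem, the truth of a first-order sentence about the reals with such coefficients is decidable.

Finite economies meet the assumptions of [7, Section 2.4]. Equation (1) is a contraction, $\Theta$ is a compact Euclidean set, and $U_\theta$ is uniformly Lipschitz in $\theta$. I write $M$ for a bound on $|r|$.

I allow all beliefs, whereas [7] requires a density with respect to a prior. This does not affect Theorems 2 and 3. Their lower bounds cover all beliefs, and their upper bounds use only forecasts in the relative interior of $K$. If the prior has full support, the forecasts obtained from densities form a dense convex subset of $K$, and so include that interior.

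**Example 1.** The hull $K$ is a polytope if $\Theta$ is finite, if $|Y|=2$, or if $\Theta=\Delta(Y)$. It is not a polytope if $\Theta$ is a Euclidean ball of dimension at least two. Nor is it one for the *two-coin family*, where $Y=\{0,1,2\}$ and $\Theta$ consists of the laws $\mathrm{Binomial}(2,\vartheta)$, $\vartheta\in[0,1]$.

## 3 Expectations with Undecidable Regrets

Throughout, $Y$, $\Theta$ and $\beta$ are fixed as in Section 2, and the input is a finite economy.

**Theorem 1.** *If $K$ is a polytope, learnability is decidable. Otherwise it is undecidable, and is $\Pi^0_1$-complete (many-one equivalent to non-halting).*

Thus the question is decidable when one coin is tossed per period and undecidable when two are. Dimension, which measures the cost of complexity in [7], does not govern this. The full simplex on three outcomes is a decidable case, while the two-coin curve inside it is not.

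The decidable half rests on a characterisation. Let $\Theta_0$ be any set with convex hull $K$. Call $W\subseteq X$ *viable* if for every finitely supported probability $p$ on $\Theta_0$ and every $\epsilon>0$ there is $\kappa:W\to\mathbb R$ with the following property. For each $x\in W$ there is $q\in K$ such that, for each $y$, some optimal choice $x'$ lies in $W$ and satisfies

$$\int r(\theta;x,y,q)\,p(d\theta)+\kappa(x')\le\kappa(x)+\epsilon.\tag{3}$$

**Proposition 1.** *A finite economy is learnable if and only if $x_0$ lies in a viable set.*

The undecidable half follows from a stronger statement.

**Theorem 2.** *Suppose $K$ is not a polytope. From any Turing machine $\mathcal T$ one can compute a finite economy with the following properties.*

*(i) If $\mathcal T$ never halts, there are a rule and a constant $C$ with $0\le R^t\le C\log(t+1)$ for all $t$ and all observables.*

*(ii) If $\mathcal T$ halts, there are $c>0$ and $C$ with $R^t\ge ct-C$ for all $t$ and all sequences of observables, forecasts and optimal choices.*

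*For the two-coin family the payoffs can be taken rational.*

Part (ii) holds play by play, so randomisation, foresight and correct specification do not help. The constant $c$ depends on $\mathcal T$, and the theorem does not rule out approximating the best per-period regret.

By Theorem 2 the learnable economies are not recursively enumerable. Any effective list of machine-checkable sufficient conditions therefore misses a learnable economy. One might still hope for an algorithm that learns whenever learning is possible, without recognising when that is. Call a deterministic program a *learning algorithm* if, given any learnable finite economy, it computes a rule for it.

**Theorem 3.** *Suppose $K$ is not a polytope. For every learning algorithm there is a finite economy in which some rule guarantees $R^t=O(\log t)$, while the algorithm's worst-case regret grows linearly.*

The proofs are in Appendices A and B. Three features of the framework drive Theorem 2.

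**The return to the original belief.** A counterfactual draws tomorrow's observable from $\theta$ and later ones from $q$. A contract on several future observables can therefore have any counterfactual value that is affine in $\theta$ and polynomial in $q$.

**Re-optimisation.** A contract that the agent declines contributes the positive part of its counterfactual value. This puts a kink in the regret, as a function of $\theta$, at a place determined by her forecast.

**Curvature.** Along a curved arc of models, regret can be made sublinear only if the kinks are spread with one particular density. This imposes an equation at almost every point of the arc. Each forecast creates several kinks, so the equations are linked, and they can encode a computation.

## 4 Two Coins with No Regrets

I now describe the economies used in the proof, and illustrate the third feature in a small example.

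### 4.1 Economies Built from Offers

An *offer* is a polynomial $\ell(\theta,q)$ that is affine in $\theta$. Given a finite nonempty set of offers, put $\ell^*(q)=\max_\ell\ell(q,q)$, and call $q$ *safe* if $\ell^*(q)\le0$. Let $s,v$ be affine functions on $\Delta(Y)$, and suppose that the interval $s(K)$ has length $4\eta>0$. I write $s(y),v(y)$ for their values at the point mass on $y$.

**Lemma 1.** *From these data one can compute a finite economy and an integer $n$ for which the following hold. Parts (a) and (b) apply until the agent has accepted an offer.*

*(a) In odd periods, $r=v(q)-v(\theta)$.*

*(b) In even periods she may accept an offer or decline them all. If $q$ is unsafe, every optimal choice accepts. If $q$ is safe, declining is optimal and $r=\max\{0,\max_\ell\ell(\theta,q)\}$.*

*(c) If she accepts in period $\tau$, then $r=(|s(\theta)-s(q)|-\eta)_+$ in every period after $\tau+n$.*

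*Proof.* Let $n\ge2$ exceed the degree in $q$ of every offer. As in the theory of unbiased estimation [8], any polynomial $f$ that is affine in $\theta$ and has degree below $n$ in $q$ can be written on $\Delta(Y)^2$ as

$$f(\theta,q)=\sum_{y_1,\dots,y_n}\Phi_f(y_1,\dots,y_n)\,\theta(y_1)q(y_2)\cdots q(y_n).$$

To see this, multiply its monomials by powers of $\sum_y\theta(y)=1$ and $\sum_yq(y)=1$.

The *contract for $f$* is a choice after which feasible sets are singletons that record the next $n$ observables. When the last arrives, the agent receives $\beta^{-n}\Phi_f$ and moves to a state called *trap*.

At *trap* she may stay, or take the contract for either of $\pm(s(\theta)-s(q))-\eta$. At the initial state *odd* she must choose *even*. At *even* she receives $-v(y)/\beta$. She then either declines, by choosing *odd*, or accepts an offer $\ell$, by taking the contract for $\ell+D$. Here $D(q)=-\beta v(q)/(1-\beta^2)$. All other payoffs are zero.

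Both contracts at *trap* are worth $-\eta$ under the agent's forecast. Hence *trap* has value zero, staying is uniquely optimal, and the contract for $f$ contributes exactly $f(\theta,q)$ to $U_\theta$. This proves (c). At the two remaining states, (1) is solved by

$$V(\textit{even},y,q)=-v(y)/\beta+D(q)+\ell^*(q)_+,\qquad V(\textit{odd},y,q)=-v(q)+\beta\big(D(q)+\ell^*(q)_+\big).$$

Indeed, net of the current payoff, declining is worth $D+\beta^2\ell^*_+$ under every model, and accepting $\ell$ is worth $D+\ell(\theta,q)$. Parts (a) and (b) follow. ∎

**Remark 1.** In (c), the average of $r$ over two models that minimise and maximise $s$ is at least $\eta$. An economy started at *trap* therefore has $R^t\ge\eta t$ along every play, contrary to [7, Theorem 1]. The gap in that proof lies between its two steps. Its Proposition 1 holds beliefs fixed and replaces the agent's choices with those of the best model in hindsight. Its Theorem 2 needs the beliefs to have been computed from the choices at which gains are evaluated.

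### 4.2 Forecasts That Must Fill an Interval

I use a standard fact. If $(\upsilon_k)$ is the van der Corput sequence and $f$ has bounded variation on $[0,1]$, Koksma's inequality gives, for an absolute constant $C$ [10, Chapter 2],

$$\Big|\sum_{k=1}^Nf(\upsilon_k)-N\int_0^1f\Big|\le C\operatorname{Var}(f)\log(N+1).\tag{4}$$

Take the two-coin family, with $s(y)=(y-1)/2$ and $v(y)=(-1)^y/4$. A model with bias $\vartheta$ has $s=\sigma$ and $v=\sigma^2$, where $\sigma=\vartheta-\frac12$. Write $a=-2s(q)$, and apply Lemma 1 to the three offers

$$s(\theta)-a,\qquad 6a(1-a)\big(-\tfrac14-s(\theta)\big),\qquad -\tfrac14-s(q).$$

**Proposition 2.** *In this economy, regret $O(\log t)$ is attainable. Along any play with $\limsup R^t/t\le0$, the empirical law of the agent's expected bias in even periods converges to the uniform law on $[\frac14,\frac12]$.*

*Proof.* A forecast is safe exactly when $a\in[0,\frac12]$. In an even period it then yields

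$$N_a(\sigma)=(\sigma-a)_++6a(1-a)\big(-\tfrac14-\sigma\big)_+ .$$

An odd period yields at least $-\sigma^2$, with equality if the agent believes the coin is fair. If $a$ is uniform on $[0,\frac12]$, then $\mathbb EN_a(\sigma)=(\sigma_+)^2+(-\frac14-\sigma)_+\le\sigma^2$. By (4), playing $a=\upsilon_k/2$ in period $2k$ proves the first claim.

On a play with sublinear regret no offer is accepted, by Remark 1. So any limit point of the empirical laws of $a$ satisfies $\mathbb EN_a(\sigma)\le\sigma^2$ for all $\sigma\in[-\frac12,\frac12]$. At $\sigma=-\frac12$ this gives $\mathbb E[a(1-a)]\le\frac16$. Hence

$$\int_0^{1/2}\mathbb E(\sigma-a)_+\,d\sigma=\tfrac18-\tfrac12\mathbb E[a(1-a)]\ge\tfrac1{24}=\int_0^{1/2}\sigma^2\,d\sigma .$$

It follows that $\mathbb E(\sigma-a)_+=\sigma^2$ on $[0,\frac12]$. Differentiating twice shows that $a$ is uniform. The expected bias is $(1-a)/2$. ∎

The last step is Breeden and Litzenberger's [3] recovery of a distribution from option prices.

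## A Proofs of Theorems 2 and 3

The proof of Theorem 2 has four steps. I express halting through linear functional equations, find a curved arc of models, encode the equations in offers, and bound the regret. Theorem 3 is deduced at the end.

### A.1 Covering Systems

A *covering system* has unknowns $F_1,\dots,F_J$. These are nonnegative measurable functions on $\mathbb R$ that vanish on the negative half-line. Its equations, indexed by $e=0,\dots,E-1$, are

$$\sum_{i:\,e_i=e}c_i\,F_{j_i}\!\Big(\frac{\xi-B_i}{A_i}\Big)=1\qquad\text{for almost every }\xi\ge0.\tag{5}$$

Here $i$ ranges over a finite set $I$ of terms, the numbers $c_i,A_i>0$ and $B_i\ge0$ are rational, and every unknown occurs.

**Lemma 2.** *From $\mathcal T$ one can compute a covering system that has no solution if $\mathcal T$ halts, and has a $[0,1]$-valued solution otherwise.*

*Proof.* I start from Conway's encoding [6]. By [13], $\mathcal T$ can be converted into a two-counter machine that halts if and only if $\mathcal T$ does, and that empties its counters before halting. Label the non-halting states with distinct primes at least $5$, and the halting state with $1$. Encode a configuration as its label times $2^a3^b$, where $a,b$ are the counters.

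Each step multiplies the code by a positive rational that depends only on which of these primes divide it. Use the multiplier $1$ for integers not divisible by exactly one prime label. We obtain integers $m,n_0\ge1$ and a self-map of the positive integers,

$$G(mk-j)=g_j\cdot(mk-j)\qquad(k\ge1,\ 0\le j<m),$$

with rational $g_j>0$. The machine halts if and only if the orbit of $n_0$ contains $1$.

Put $\epsilon=1/(m\max\{1,g_0,\dots,g_{m-1}\})$. Take unknowns $H,S,P,\bar P,Z,\bar Z$ and require, for almost every $\xi\ge0$,

$$H(\xi)=1,\qquad S(\xi)+H(\xi-1)=1,\qquad Z(\xi)+\bar Z(\xi)=1,$$

$$P(\xi)+\bar P(\xi)=1,\qquad \bar P(\xi)+P(\xi-1)+S(\xi/\epsilon)=1,$$

$$\bar Z(\xi)+S(\xi-n_0)\le1,\qquad Z(\xi)+S(\xi-1)\le1,\tag{6}$$

$$\tfrac12P(\xi)+\tfrac12Z(m\xi-j)+\tfrac12\bar Z\big(g_j(m\xi-j)\big)\le1\qquad(0\le j<m).\tag{7}$$

Adding a slack unknown to each inequality gives a covering system. Up to null sets, the five equalities make $S$ the indicator of $[0,1)$ and $P$ the indicator of $\bigcup_{k\ge0}[k,k+\epsilon)$. Then (6) says that $Z=1$ on $[n_0,n_0+1)$ and $Z=0$ on $[1,2)$.

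Suppose a solution has $Z=1$ almost everywhere on some interval with left endpoint $mk-j$. Applying (7) just to the right of $\xi=k$ gives the same property at $G(mk-j)$. By induction the property holds at every point of the orbit, so the orbit avoids $1$.

Conversely, suppose the orbit avoids $1$. Let $Z(\xi)=1$ when $\lfloor\xi\rfloor$ is in the orbit, and $Z(\xi)=0$ otherwise. Then (6) holds. Inequality (7) could fail only if $\xi\in[k,k+\epsilon)$ and $\lfloor m\xi-j\rfloor=mk-j$ is in the orbit. But then $\lfloor g_j(m\xi-j)\rfloor=G(mk-j)$ is in the orbit too, and the last term vanishes. ∎

I next move the equations to a bounded interval. For $\delta>0$ and $z\in[0,1]$ put

$$a_i(z)=\frac\delta E\left(e_i+\frac{A_iz+B_i(1-z)}{A_iz+(B_i+1)(1-z)}\right).$$

This rational function has no pole on $[0,1]$, has $a_i'>0$ there, and takes values in $[0,\delta]$. Write $(a_i)_*$ for the image of a measure under $a_i$.

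**Lemma 3.** *Finite nonnegative measures $\mu_1,\dots,\mu_J$ on $[0,1]$ satisfy*

$$\sum_{i\in I}c_i\,(a_i)_*(a_i'\,\mu_{j_i})=\text{Lebesgue measure on }[0,\delta]\tag{8}$$

*if and only if $\mu_j(dz)=F_j\big(z/(1-z)\big)\,dz$ for a solution of (5).*

*Proof.* Every unknown occurs, and each $a_i$ is a diffeomorphism onto its image. So (8) forces each $\mu_j$ to have a density, which can be written as $F_j(z/(1-z))$.

For $z<1$ we have $a_i(z)=\frac\delta E\big(e_i+\frac\xi{1+\xi}\big)$, where $\xi=A_i\frac z{1-z}+B_i$. By a change of variables, the density of the left side of (8) at $\frac\delta E\big(e+\frac\xi{1+\xi}\big)$ is the left side of (5). ∎

### A.2 A Curved Arc of Models

**Lemma 4.** *If $K$ is not a polytope, there are affine functions $s,v$ such that $0$ is interior to $s(K)$ and the convex function*

$$\varphi(\sigma)=\min\{v(\theta):\theta\in K,\ s(\theta)=\sigma\}$$

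*is analytic near $0$, with $\varphi(0)=\varphi'(0)=0<\varphi''(0)$. Moreover, $\psi=\varphi''$ satisfies a polynomial equation $\Psi(\sigma,\psi(\sigma))=0$ near $0$, where the leading coefficient and the discriminant of $\Psi(\sigma,\cdot)$ are nonzero at $\sigma=0$.*

*Proof.* The support function $h_K(w)=\max_{\theta\in K}w\cdot\theta$ is semialgebraic. It is therefore analytic on each of finitely many connected open sets whose union is dense. If its Hessian vanished on all of them, its gradient would take finitely many values there, all in $K$. Their convex hull would have the same support function as $K$, and $K$ would be a polytope.

Hence the Hessian has a positive diagonal entry, at a coordinate $y_0$ say, at some rational point $w$ of one of these sets. Take $s(\theta)=\theta(y_0)$ and $v(\theta)=-w\cdot\theta$. The Legendre transform of $\varphi$ is $\lambda\mapsto h_K(w+\lambda\mathbf 1_{y_0})$, which is analytic with positive second derivative near $0$. So $\varphi$ is analytic with $\varphi''>0$ on an open interval.

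Being semialgebraic, $\psi$ satisfies a squarefree polynomial equation. Its leading coefficient and discriminant vanish at only finitely many points. Choose a rational point of the interval that avoids these, and translate $s$ to make that point $0$. Finally, subtract $\varphi(0)+\varphi'(0)s$ from $v$. ∎

Convexity gives $v\ge0$ on $K$ and $\varphi(\sigma)>0$ for $\sigma\ne0$. Fix a rational $L>0$ with $-L$ interior to $s(K)$, and put

$$b^*=\inf\Big\{\frac{\varphi(\sigma)}{-L-\sigma}:\ \sigma\in s(K),\ \sigma<-L\Big\}.$$

This is a positive algebraic number. Take a rational $\delta>0$ so small that $\psi$ is analytic and positive on a neighbourhood of $[0,\delta]$, and that

$$h(a)=(\delta-a)^2/\psi(a)$$

has $h''>0$ on $[0,\delta]$. This is possible because $h''=2/\psi+O(\delta)$ there. For $a,\sigma\in[0,\delta]$, Taylor's formula gives

$$\varphi(\sigma)=\int_0^\delta(\sigma-a)_+\psi(a)\,da,\qquad h(a)=\int_0^\delta(\sigma-a)_+h''(\sigma)\,d\sigma,\qquad \int_0^\delta\varphi h''=\int_0^\delta h\psi=\frac{\delta^3}3.\tag{9}$$

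### A.3 The Offers

The kinks must carry weights involving $\psi$, while offers must be polynomial. I reconcile the two through the classical primitive element construction, in the form used in [14].

**Lemma 5.** *For all sufficiently small rational $\delta$ there is a compact set $\mathcal C\subset\mathbb R^2$, defined by three weak polynomial inequalities, that is a disjoint union of analytic arcs*

$$\mathcal C_j=\{(z,\gamma_j(z)):0\le z\le1\},\qquad j=0,\dots,J.$$

*There is also a polynomial $\omega$, with $\omega\ge J$ on $\mathcal C$, with the following property. If*

$$w_i=\omega\,\mathbf 1_{\mathcal C_{j_i}}\,c_i\,a_i'(z)\,\psi(a_i(z)),$$

*then each of $w_i$, $w_ia_i$ and $w_ih(a_i)$ agrees on $\mathcal C$ with a polynomial.*

*Proof.* Near $0$, the polynomial $\Psi(\sigma,\cdot)$ has distinct complex roots $\psi_1=\psi,\psi_2,\dots,\psi_d$, analytic in $\sigma$. For $\alpha=(j,(k_i)_{i\in I})\in\{0,\dots,J\}\times\{1,\dots,d\}^I$ put

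$$\gamma_\alpha(z)=t_0j+\sum_{i\in I}t_i\,\psi_{k_i}(a_i(z)).$$

At $\delta=0$ these are constants. Choose the integers $t_0$ and $t_i$ so that the constants are distinct, which only requires avoiding finitely many proper subspaces. Let $\gamma_j$ be the real function obtained when every $k_i=1$.

Choose disjoint intervals $[l_j,l_j']$ with rational endpoints so that, at $\delta=0$, the $j$-th contains $\gamma_j$ in its interior and contains no other $\gamma_\alpha$. Since $0\le a_i\le\delta$, this remains true for all $z\in[0,1]$ when $\delta$ is small.

Let $f(\alpha,z)$ be any of the functions $1$, $\mathbf 1_{\{j=j_i\}}$ and $\mathbf 1_{\{j=j_i\}}\psi_{k_i}(a_i(z))$. Define

$$\chi(z,g)=\prod_\alpha\big(g-\gamma_\alpha(z)\big),\qquad P_f(z,g)=\sum_\alpha f(\alpha,z)\prod_{\alpha'\ne\alpha}\big(g-\gamma_{\alpha'}(z)\big).$$

For each $i$, these expressions are symmetric in the $d$ roots of $\Psi(a_i(z),\cdot)$. Their coefficients as polynomials in $g$ are therefore real rational functions of $z$, without poles on $[0,1]$. On $\mathcal C_j$ we have $P_1\ne0$ and $P_f=fP_1$, where $f$ is evaluated at $\alpha=(j,1,\dots,1)$.

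Let $\Pi(z)$ be a polynomial, positive on $[0,1]$, that clears the denominators of $\chi$, of $P_1^2$, and of every $P_1P_f\,a_i'a_i^{k}$ with $k\in\{0,1,2\}$. Then $\mathcal C$ is given by

$$z(z-1)\le0,\qquad\prod_j(g-l_j)(g-l_j')\le0,\qquad(\Pi\chi)^2\le0.\tag{10}$$

Take $\omega$ to be a large integer multiple of $\Pi P_1^2$. The last claim follows from $fP_1^2=P_1P_f$ on $\mathcal C$ and $\psi(a)h(a)=(\delta-a)^2$. ∎

Choose a rational $\Lambda$ exceeding both $\delta^3/3$ and $\max_{\mathcal C}\sum_iw_ih(a_i)$. On $\mathcal C$ put

$$b=b^*\,\frac{\Lambda-\sum_iw_ih(a_i)}{\Lambda-\delta^3/3}>0.\tag{11}$$

This too agrees on $\mathcal C$ with a polynomial.

The image of $K$ under $(s,v)$ is a planar convex body whose interior meets the strip $-L<s<0$. A rational rescaling and translation places $\mathcal C$ inside that intersection. Let $\zeta(q)$ be the inverse of this map, applied to $(s(q),v(q))$. Then $\zeta(q)\in\mathcal C$ implies $-L<s(q)<0$. Also, every point of $\mathcal C$ equals $\zeta(q)$ for some $q$ in the relative interior of $K$.

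Apply Lemma 1 to $s$, $v$ and the following offers, with all coefficients evaluated at $\zeta(q)$ through their polynomial extensions:

- the three polynomials on the left sides of (10);
- all nonempty sums of distinct members of the list $w_i\,s(\theta)-w_ia_i$ (for $i\in I$) and $b\cdot(-L-s(\theta))$.

When $\zeta(q)\in\mathcal C$, each member of the list is nonpositive at $\theta=q$. Hence $q$ is safe if and only if $\zeta(q)\in\mathcal C$. In an even period, a safe forecast yields $r=N_{\zeta(q)}(s(\theta))$, where

$$N_\zeta(\sigma)=\sum_iw_i(\zeta)\,\big(\sigma-a_i(z)\big)_++b(\zeta)\,(-L-\sigma)_+,\qquad\zeta=(z,g)\in\mathcal C.$$

The construction is effective. The data $s,v,\Psi,L,b^*$ do not depend on $\mathcal T$, and the remaining constants can be found by search and checked with Tarski's procedure. For the two-coin family, take $s,v$ from Section 4.2 and $L=\frac14$. Then $\varphi(\sigma)=\sigma^2$, $\psi=2$, $d=1$, $b^*=1$ and $\eta=\frac14$, so all payoffs are rational.

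### A.4 Regret Bounds

For a probability $\pi$ on $\mathcal C$, write $\bar N=\int N_\zeta\,\pi(d\zeta)$.

**Lemma 6.** *There is a $\pi$ with $\bar N\le\varphi$ on $s(K)$ if and only if $\mathcal T$ never halts.*

*Proof.* Let $\mu_j$ be the image under $z$ of the measure $\omega\pi$ restricted to $\mathcal C_j$. Let $\nu$ be $\psi$ times the left side of (8), and let $\bar b=\int b\,d\pi$. Then

$$\bar N(\sigma)=\int(\sigma-a)_+\,\nu(da)+\bar b\,(-L-\sigma)_+,\qquad\bar b=b^*\,\frac{\Lambda-\int h\,d\nu}{\Lambda-\delta^3/3}.\tag{12}$$

Suppose $\bar N\le\varphi$. The points $\sigma<-L$ give $\bar b\le b^*$, and so $\int h\,d\nu\ge\delta^3/3$. By (9),

$$\int_0^\delta(\varphi-\bar N)\,h''=\frac{\delta^3}3-\int h\,d\nu\le0 .$$

As $h''>0$, it follows that $\bar N=\varphi$ on $[0,\delta]$. Taking second derivatives gives $\nu(da)=\psi(a)\,da$ on $(0,\delta)$. There is no atom at either endpoint, because the differentiable function $\varphi$ cannot touch a convex kink of $\bar N$ from above. Thus (8) holds, and by Lemmas 2 and 3 the machine never halts.

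Conversely, suppose it never halts, and take a $[0,1]$-valued solution of (5). For $j\ge1$, give $\pi$ the density $F_j(z/(1-z))/\omega$ with respect to $dz$ on $\mathcal C_j$. Since $\omega\ge J$, this uses mass at most one. Put the remaining mass on $\mathcal C_0$, where every $w_i$ vanishes.

By Lemma 3, $\nu(da)=\psi(a)\,da$ on $[0,\delta]$, and so $\bar b=b^*$. Hence $\bar N$ equals $\varphi$ on $[0,\delta]$ and follows the tangent at $\delta$ to the right of it. For $\sigma<0$ it equals $b^*(-L-\sigma)_+$. In each case $\bar N\le\varphi$. ∎

*Proof of Theorem 2(i).* Take $\pi$ from Lemma 6. Order $\mathcal C$ first by $j$ and then by $z$, and let $Q:[0,1]\to\mathcal C$ be the quantile map of $\pi$. On each arc, $N_\zeta(\sigma)$ is bounded and Lipschitz in $z$, uniformly in $\sigma\in s(K)$. Since $Q$ is monotone, the variation of $\upsilon\mapsto N_{Q(\upsilon)}(\sigma)$ is bounded uniformly in $\sigma$.

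In period $2k-1$ use a forecast with $v(q)\le2^{-k}$. In period $2k$ use one with $\zeta(q)=Q(\upsilon_k)$, and decline. Both forecasts can be taken in the relative interior of $K$. By (4), the sum of $r$ at $\theta$ over $2k$ periods is at most

$$1+k\big(\bar N(s(\theta))-v(\theta)\big)+C\log(k+1)\le1+C\log(k+1).$$

One further period adds at most $M$. Finally, $R^t\ge0$, because every term is nonnegative at a point of $K$ where $v=0$. ∎

*Proof of Theorem 2(ii).* The function $\pi\mapsto\max_{\theta\in K}\big[\bar N(s(\theta))-v(\theta)\big]$ is lower semicontinuous on the weakly compact set of probabilities on $\mathcal C$. By Lemma 6 it is positive, so its minimum $\epsilon$ is positive.

Fix any play of length $t$. Let $\tau$ be the period in which an offer is accepted, with $\tau=t+1$ if there is none. The first $k=\lfloor(\tau-1)/2\rfloor$ even-period forecasts are safe, and each of the first $k$ odd periods yields at least $-v(\theta)$. Applying the previous paragraph to the empirical law of those forecasts gives $R^{2k}\ge k\epsilon$. By Lemma 1(c), all but at most $n+2$ of the later periods have $r\ge0$ at every model. Therefore

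$$R^t\ge\epsilon\lfloor(\tau-1)/2\rfloor-M(n+2).$$

Averaging over the two models of Remark 1 also gives

$$R^t\ge\eta(t-\tau-n)-M(\tau+n).$$

The first bound is linear in $t$ when $\tau\ge\eta t/(2M+2\eta)$, and the second is linear otherwise. ∎

### A.5 Proof of Theorem 3

Given a machine $\mathcal T$ and $k\in\{0,1\}$, apply Theorem 2 to a machine that halts exactly when $\mathcal T$ halts with output $k$. Call the resulting economy $\mathcal E_k$.

Form a new economy in which the agent first chooses $k$. In the next period she receives $(-1)^kBs(y)$, and she then enters $\mathcal E_k$ for good. The function $s$ takes both signs on the relative interior of $K$, and values in $\mathcal E_0$ and $\mathcal E_1$ have computable bounds. So one can compute an integer $B$ for which each first choice is optimal under some forecast. At least one $\mathcal E_k$ falls under Theorem 2(i). The new economy therefore always admits regret $O(\log t)$.

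Fix $y_1$, and let $k(\mathcal T)$ be the algorithm's first choice in this economy. This is a total computable function. By Kleene's recursion theorem, some machine $\mathcal T$ halts with output $k(\mathcal T)$. For that machine the algorithm enters an economy covered by Theorem 2(ii). Its regret is then linear along every sequence that begins with $y_1$. ∎

## B Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Suppose the economy is learnable, and let $W$ be the set of states from which a no-regret rule exists. A finite history changes regret by a bounded amount, so every continuation of a no-regret rule is no-regret. In particular, such a rule never leaves $W$.

Given $p$ and $\epsilon$, define for $x\in W$

$$\kappa(x)=\inf\ \sup_{t\ge0,\ y_1,\dots,y_t}\ \sum_{\tau=1}^t\Big(\int r(\theta;x_{\tau-1},y_\tau,q_\tau)\,p(d\theta)-\frac\epsilon2\Big),$$

where the infimum is over no-regret rules starting at $x$. This is finite and nonnegative. Take a rule within $\epsilon/2$ of the infimum. For each $y$, its first forecast and first choice $x'$ satisfy $\int r\,dp-\epsilon/2+\kappa(x')\le\kappa(x)+\epsilon/2$. This is (3), so $W$ is viable.

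Conversely, let $W\ni x_0$ be viable and fix $\epsilon>0$. Since $r$ is convex and uniformly Lipschitz in $\theta$, there is a finite $\Theta'\subseteq\Theta_0$ such that restricting (2) to $\Theta'$ lowers $R^t$ by at most $\epsilon t$.

Apply (3) at each point of a finite $\epsilon$-net of $\Delta(\Theta')$ in the $\ell^1$ norm. The finitely many resulting functions $\kappa$ have oscillation at most $\epsilon B$ for some integer $B\ge1$. Summing (3) shows that, for any $p\in\Delta(\Theta')$ and from any state in $W$, the agent can play a block of $B$ periods inside $W$ with

$$\sum\int r\,dp\le(M+2)\epsilon B .$$

Choose $p$ for successive blocks by exponential weights, taking the block sums of $r$ as gains. Over $k$ rounds with gains in $[-MB,MB]$, this procedure falls short of the best member of $\Theta'$ by at most $MB\sqrt{2k\ln|\Theta'|}$ [5, Theorem 2.2]. For large $k$, the regret over the $kB$ periods is thus at most $(M+4)\epsilon kB$.

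Hence for each $i\ge1$ there is a length $T_i$ such that, from any state in $W$, the agent can play a stretch of $T_i$ periods inside $W$ with regret at most $T_i/i$. Repeat stretches of type $i$ until the elapsed time exceeds $iT_{i+1}$, and then pass to type $i+1$. Regret is subadditive over stretches, and an unfinished stretch of type $i+1$ contributes at most $Mt/i$ at time $t$. The resulting rule is no-regret. ∎

*Proof of Theorem 1.* For each $q$, the value $V$ is the unique solution of the finite system (1). So $V$, $r$ and optimality are first-order definable. Given $W$ and $N$, the viability condition restricted to probabilities $p$ with at most $N$ atoms is therefore a first-order sentence, and Tarski's procedure decides it.

If $K$ is a polytope, take $\Theta_0$ to be its set of vertices and $N=|\Theta_0|$. Testing the finitely many sets $W\ni x_0$ decides learnability, by Proposition 1.

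In general, take $\Theta_0=\Theta$. An economy fails to be learnable exactly when every $W\ni x_0$ fails the test for some $N$. This can be confirmed by a search, so learnability is in $\Pi^0_1$. If $K$ is not a polytope, Theorem 2 reduces non-halting to learnability, which is therefore $\Pi^0_1$-complete. ∎
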